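# Minimax Confidence and Prediction Intervals at a New Point in High Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the mean response at a given covariate value can be inferred in an additive model with $d$ covariates, at most $s$ of them active. The errors are Gaussian and the components lie in a Hölder ball of smoothness $k>3/2$. The ball, the sparsity bound and the error variance are known. The design distribution is unknown, subject to bounds on its marginal densities and a two-sided eigenvalue condition. For all $s\le d$ with $d$ at most polynomial in $n$, the minimax length of a confidence interval is

$$
s\Big\{\frac{\log(1+d/s^2)}{n}\Big\}^{\frac{k}{2k+1}}+s\min\Big(1,\frac Dn\Big)^{\frac{2k^2}{2k+1}},\qquad D=\operatorname{median}\big(s,\ d,\ n^{1-1/(2k)}\big),
$$

up to a factor $\exp\{O(\sqrt{\log n})\}$. The second term is due to the design. It persists even when every pair of covariates is nearly independent. The result gives the exact sparsity exponent up to which prediction intervals can be valid at a given covariate value and have oracle length. For $k=2$ and no sparsity, the boundary is $d=n^{8/13}$, whereas it is $d=n^{2/3}$ for covariates known to be independent and uniform.

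**Keywords:** Prediction, Sparse additive model, Minimax rate, Unknown design, Moment matching, Finite Radon transform

## 1 Introduction

Additive models are a standard way to fit nonlinear effects of many covariates. Stone (1985) showed that they attain the univariate rate in fixed dimension. Under sparsity, their integrated squared error was studied by Meier et al. (2009), Ravikumar et al. (2009) and Raskutti et al. (2012); see Ferrere et al. (2026) for recent work on estimation under unknown dependent designs. Inference for one component was developed by Lu et al. (2015), Guo et al. (2019), Bach et al. (2020) and Gregory et al. (2021).

Predicting for an individual with covariate $\mathbf x^*$ requires an interval for the sum of all the components at $\mathbf x^*$. Chao, Ning and Liu posed this problem for sparse linear and additive models, and proposed calibrating a regularized fit through a quadratic program. For additive models, their normal approximation is worked out for fixed $s$ and $k>3/2$. It normalizes the spline vector at $\mathbf x^*$, which has $d$ nonzero blocks, to unit length. It therefore leaves open how long an interval at an actual point must be. For linear models this question has been studied by Cai and Guo (2017), Cai et al. (2021) and Xie and Huang (2026). For additive models, Gao et al. (2017) give fiducial intervals, but we know of no minimax theory.

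This paper makes three contributions. First, we construct an interval that has finite sample coverage for every design matrix, and we bound its length under an eigenvalue condition. Second, for $k>3/2$ and polynomially many covariates, we show that this length is minimax up to a subpolynomial factor at every sparsity level. Ignoring that factor and writing $n_0=n^{1-1/(2k)}$, there are four regimes.

| Range | Minimax length |
|---|---|
| $s\le n_0$ and $d\ge\min(s^2,n_0)$ | $s\,n^{-k/(2k+1)}$ |
| $d\le\min(s^2,n_0)$ and $s\le (n/d)^{k-1/2}$ | $s\,\{d/(ns^2)\}^{k/(2k+1)}$ |
| $d\le n_0$ and $s\ge (n/d)^{k-1/2}$ | $s\,(d/n)^{2k^2/(2k+1)}$ |
| $s\ge n_0$ | $s\min(1,s/n)^{2k^2/(2k+1)}$ |

Third, in the same setting we find the sparsity exponent at which valid prediction intervals pass from oracle length to diverging length. Throughout, the errors are Gaussian, and the sparsity bound, the Hölder ball and the error variance are known.

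The main difficulty is the lower bound with exponent $2k^2/(2k+1)$. Given the sample, one can find a smooth additive function that nearly vanishes at all design points and is large at $\mathbf x^*$. This does not give a lower bound, since the regression function must be chosen before the sample is drawn. Indeed, for independent uniform covariates the rate in the third regime can be beaten (Proposition 2.6). We show that an unknown bounded reweighting of a pairwise independent design is enough to imitate the sample-dependent choice, and that the imitation can be made sparse.

Several ingredients come from earlier work.

1. The upper bound uses bias-aware linear estimation (Donoho, 1994), the idea of combining estimators over unions of convex sets (Cai and Low, 2004), and restricted isometry arguments (Candès et al., 2006; Rudelson and Vershynin, 2006).
2. The factor $\log(1+d/s^2)$ is that of Collier et al. (2017) for the sum of a sparse normal mean.
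3. Randomizing the design density in a lower bound goes back at least to Robins et al. (2009). Aronow and Lopatto (2026) combine it with high order moment matching, Poissonization and a reweighted prior for variance estimation. We use these devices too.
4. Moment matching is from Lepski et al. (1999). Hiding a common shift behind sparse signals appears in Carpentier et al. (2021) and Kotekal and Gao (2025).
5. Our base design is a variant of orthogonal array sampling (Owen, 1992), analyzed through the finite Radon transform (Matúš and Flusser, 1993).

Section 2 constructs the confidence intervals. Section 3 gives the lower bounds and the main theorem. Section 4 treats prediction intervals, and Section 5 lists open questions. Proofs are in the appendices.

### 1.1 Notations

For a function $g$ on $[0,1]$, $\|g\|_2$ and $\|g\|_\infty$ are Lebesgue norms. With $k_0=\lceil k\rceil-1$, the Hölder norm is

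$$
\|g\|_{\mathcal H}=\max_{\nu\le k_0}\|g^{(\nu)}\|_\infty+\sup_{x\ne y}\frac{|g^{(k_0)}(x)-g^{(k_0)}(y)|}{|x-y|^{k-k_0}}.
$$

We write $\|\mathbf w\|_n^2=n^{-1}\sum_iw_i^2$ and $\|g\|_n^2=n^{-1}\sum_ig(\boldsymbol X_i)^2$. For matrices, $\|\cdot\|$ is the spectral norm. The standard normal distribution function is $\Phi$.

The parameters $k>1/2$, $\kappa>1$, $\sigma>0$, $\alpha\in(0,1/2)$ and $A>0$ are fixed. Positive constants $c,C$ depend only on fixed parameters. Rate statements hold for all sufficiently large $n$, uniformly in the other quantities, including $\mathbf x^*\in[0,1]^d$. We set

$$
n_0=n^{1-1/(2k)},\qquad L=\sqrt{\log n},\qquad \Lambda=(\log n)^4\log(nd).
$$

## 2 Confidence Intervals for Sparse Additive Models

We observe $Y_i=f(\boldsymbol X_i)+\sigma\varepsilon_i$ for $i\le n$. The $\boldsymbol X_i$ are i.i.d. from a law $P$ on $[0,1]^d$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of them. Let $1\le s\le d$.

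**Assumption 2.1** (Sparse additive mean). $f(\mathbf x)=\mu+\sum_{j=1}^df_j(x_j)$, where $\mu\in\mathbb R$, $\|f_j\|_{\mathcal H}\le1$, and at most $s$ of the $f_j$ are nonzero. This class is denoted by $\mathcal F$.

**Assumption 2.2** (Eigenvalue condition). The marginal densities of $P$ lie in $[1/\kappa,\kappa]$. For all $g_j\in L_2[0,1]$ with $\int g_j=0$,

$$
\kappa^{-1}\sum_j\|g_j\|_2^2\le\operatorname{Var}_P\Big\{\sum_jg_j(X_j)\Big\}\le\kappa\sum_j\|g_j\|_2^2 .
$$

This class is denoted by $\mathcal P$.

Assumption 2.2 is a basis-free analogue of the bounded condition number used by Chao, Ning and Liu. It covers Gaussian copulas whose correlation matrices have spectrum in $[1/\kappa,\kappa]$ (Guo and Zhang, 2022).

The *minimax half-length* $R_n$ is the infimum of the numbers $r$ for which some estimator $\widehat T$ satisfies

$$
\inf_{P\in\mathcal P,\,f\in\mathcal F}\mathbb P\{|\widehat T-f(\mathbf x^*)|\le r\}\ge1-\alpha .
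$$

We calibrate weights against the whole Hölder ball. For $\mathbf w\in\mathbb R^n$ with $n^{-1}\sum_iw_i=1$, define the imbalance in coordinate $j$ by

$$
b_j(\mathbf w)=\sup_{\|g\|_{\mathcal H}\le1}\Big|g(x_j^*)-\frac1n\sum_iw_ig(X_{ij})\Big|.
$$

For $T\subset\{1,\dots,d\}$ and $z>0$, let $\widehat{\mathbf w}$ solve the convex program

$$
r(T,z)=\min_{\mathbf w:\ n^{-1}\sum_i w_i=1}\Big\{s\max_{j\in T}b_j(\mathbf w)+\frac{z\sigma\|\mathbf w\|_n}{\sqrt n}\Big\}.\tag{2.1}
$$

Let $I(T,z)$ be the closed interval with center $n^{-1}\sum_i\widehat w_iY_i$ and radius $r(T,z)$.

**Algorithm 1** (Confidence interval for $f(\mathbf x^*)$).

(i) Let $\mathcal T$ consist of the sets of size $\min(2s,d)$. Put $z_0=\Phi^{-1}(1-\alpha/4)$ and $z_1=\Phi^{-1}\{1-\alpha/(4|\mathcal T|)\}$.

(ii) Compute $I_0=I(\{1,\dots,d\},z_0)$.

(iii) Let $I_1$ be the convex hull of $\bigcup_{|S|=s}\bigcap_{T\in\mathcal T,\,T\supset S}I(T,z_1)$.

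**Return** $\widehat I_\alpha=I_0\cap I_1$.

**Lemma 2.3.** For every design matrix $\mathbf X$ and every $f\in\mathcal F$, $\mathbb P\{f(\mathbf x^*)\in\widehat I_\alpha\mid\mathbf X\}\ge1-\alpha$. Moreover, $|I_1|\le2\max_{T\in\mathcal T}r(T,z_1)$.

*Proof.* See Appendix A.1. □

The length is controlled by the following inequality, which bounds an additive function at any point by its values on the sample and its smoothness.

**Lemma 2.4.** Let $k>1/2$ and $P\in\mathcal P$. With probability tending to one, the following holds for all nonempty $T$, all $h\in(0,1]$, all $\mathbf x^*$ and all $g=\mu+\sum_{j\in T}g_j$:

$$
|g(\mathbf x^*)|\le C\sqrt{\frac{|T|}h}\,\|g\|_n+C\Big\{h^k+h^{-1/2}\Big(\frac{|T|\Lambda}n\Big)^k\Big\}\sum_{j\in T}\|g_j\|_{\mathcal H}.
$$

*Proof.* See Appendix A.2. □

**Theorem 2.5.** Let $k>1/2$ and $P\in\mathcal P$. With probability tending to one,

$$
|\widehat I_\alpha|\le Cs\min(1,\tau_0,\tau_1)^{2k/(2k+1)},
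$$

where

$$
\tau_0=\sqrt{\frac d{ns^2}}+\Big(\frac{d\Lambda}n\Big)^k,\qquad \tau_1=\sqrt{\frac{\log(ed/s)}n}+\Big(\frac{s\Lambda}n\Big)^k .
$$

*Proof.* See Appendix A.3. □

For a known uniform design, the second term of $\tau_0$ can be removed.

**Proposition 2.6.** Let $k>1/2$, $d\le s^2$ and $s\le n_0$, and let $P$ be uniform on $[0,1]^d$. There is an estimator with $\widehat T-f(\mathbf x^*)=\mathcal O_{\mathbb P}\big(s\{d/(ns^2)\}^{k/(2k+1)}\big)$, uniformly over $\mathcal F$.

*Proof.* See Appendix A.4. □

## 3 Lower Bounds and the Minimax Length

Put $D=\max\{s,\min(d,n_0)\}$, which is the median of $s$, $d$ and $n_0$. Define

$$
\psi_0=s\Big\{\frac{\log(1+d/s^2)}n\Big\}^{k/(2k+1)},\qquad\psi_1=s\min\Big(1,\frac Dn\Big)^{2k^2/(2k+1)} .
$$

**Definition 3.1.** Two priors on $\mathcal P\times\mathcal F$ form a *$(\Delta,\epsilon)$-pair* if both of the following hold.

- The induced laws of the data are within $\epsilon$ in total variation.
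- For some $y_0$, $f(\mathbf x^*)\le y_0$ under the first prior and $f(\mathbf x^*)\ge y_0+\Delta$ under the second.

Given such a pair, consider any interval with coverage $1-\alpha$ on $\mathcal P\times\mathcal F$. Under the first data law, it meets $(-\infty,y_0]$ with probability at least $1-\alpha$ and meets $[y_0+\Delta,\infty)$ with probability at least $1-\alpha-\epsilon$. Hence, if $\epsilon<1-2\alpha$,

$$
R_n\ge\Delta/2,\qquad\text{and the worst-case expected length is at least }(1-2\alpha-\epsilon)\Delta.\tag{3.1}
$$

The first bound accounts for the noise and the unknown support.

**Theorem 3.2.** Let $k>1/2$ and $s\log(1+d/s^2)\le\sqrt n$. For every fixed $\epsilon>0$ there is a $(c\psi_0,\epsilon)$-pair under which $P$ is uniform on $[0,1]^d$.

*Proof.* See Appendix B.1. □

The second bound accounts for the design.

**Theorem 3.3.** Let $k>3/2$, $d\le n^A$ and $s\ge(n/D)^{k-1/2}$. There is an $(e^{-CL}\psi_1,o(1))$-pair. Under both priors, all bivariate marginal densities of $P$ lie in $[1/\kappa,\kappa]$.

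*Proof.* See Appendices B.2–B.5. □

Here $\kappa$ may be arbitrarily close to one. The proof has four steps.

1. We place a pairwise independent design near about $D$ closed curves. Apart from a few frequencies, every function on these curves is the restriction of an additive function.
2. We restrict a sum of bumps at $\mathbf x^*$ to the curves, erase it near the sample points, and extend it back to an additive function.
3. We correlate the regression function with hidden design weights. Given the covariates, its law is then close to that of the erased function plus independent Gaussian processes.
4. We make the function sparse by moment matching.

Combining these bounds with Theorem 2.5 gives the main result.

**Theorem 3.4.** Let $k>3/2$. Under Assumptions 2.1 and 2.2, for all $1\le s\le d\le n^A$ and all $\mathbf x^*\in[0,1]^d$,

$$
e^{-C\sqrt{\log n}}\,(\psi_0+\psi_1)\ \le\ R_n\ \le\ (\log n)^C\,(\psi_0+\psi_1).
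$$

The lower bound also holds for the worst-case expected length of every confidence interval with coverage $1-\alpha$ on $\mathcal P\times\mathcal F$.

*Proof.* See Appendix B.6. □

The lower bound only requires coverage on average over the design, while Algorithm 1 covers conditionally on every design. Over $\mathcal P$, the stronger guarantee therefore costs at most a subpolynomial factor. In two ranges the bounds agree up to constants, for every $k>1/2$.

**Corollary 3.5.** Let $k>1/2$ and fix $c_*>0$.

(i) If $d\ge\max(2,s^{2+c_*})$, $s\log(1+d)\le\sqrt n$ and $s\Lambda\le n_0$, then $R_n\asymp s(\log d/n)^{k/(2k+1)}$.

(ii) If $d\le s^2$ and $s\Lambda^k\le(n/d)^{k-1/2}$, then $R_n\asymp s\{d/(ns^2)\}^{k/(2k+1)}$.

*Proof.* See Appendix B.6. □

## 4 Prediction Intervals for Sparse Additive Models

Let $Y^*=f(\mathbf x^*)+\sigma\varepsilon^*$, where $\varepsilon^*$ is a new standard normal error. Call a prediction interval *valid* if it contains $Y^*$ with probability at least $1-\alpha-o(1)$, uniformly over the model. An oracle that knows $f$ needs length $2\sigma\Phi^{-1}(1-\alpha/2)$. By Lemma 2.3,

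$$
\widehat I_{1/n}+[-\sigma z,\sigma z],\qquad z=\Phi^{-1}\{1-(\alpha-1/n)/2\},\tag{4.1}
$$

has coverage at least $1-\alpha$ for every design matrix when $n>1/\alpha$.

**Theorem 4.1.** Let $k>3/2$, $d=\lceil n^\delta\rceil$ and $s=\lceil n^\beta\rceil$, with fixed $0\le\beta\le\delta$. Put

$$
\beta^*=\frac{k}{2k+1}\max\{1,\ 2k(1-\delta)\},\qquad\beta_0=\max\Big\{\frac k{2k+1},\ k(1-\delta)\Big\}.
$$

(i) If $\beta<\beta^*$, the interval (4.1) has oracle length up to $o_{\mathbb P}(1)$, uniformly on $\mathcal P\times\mathcal F$.

(ii) If $\beta>\beta^*$, every prediction interval valid on $\mathcal P\times\mathcal F$ has worst-case expected length at least $n^{\beta-\beta^*-o(1)}$.

(iii) Suppose $P$ is known to be uniform on $[0,1]^d$. A valid interval with asymptotically oracle length exists if $\beta<\beta_0$. If $\beta>\beta_0$, the worst-case expected length of every valid interval diverges.

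*Proof.* See Appendix B.7. □

Without sparsity we have $\beta=\delta$, and the two boundaries are

$$
d=n^{2k^2/(2k^2+2k+1)}\quad\text{and}\quad d=n^{k/(k+1)}.
$$

The first is strictly smaller for every $k>3/2$. For $k=2$ they are $n^{8/13}$ and $n^{2/3}$.

## 5 Discussion

For $k>3/2$, Theorem 3.4 gives the minimax exponent for the mean response at every polynomial dimension and sparsity. Three questions remain.

First, we do not know the exact subpolynomial factor outside the ranges of Corollary 3.5. Second, for $k\le3/2$ the perturbation that makes our design pairwise independent may be informative, and the full rate is open. Third, step (iii) of Algorithm 1 enumerates supports. The single convex program in step (ii) attains the rate in the second and third regimes and whenever $s=d$. We make no computational claim in the other cases.

## Appendix

## A Proofs for the Upper Bounds

### A.1 Proof of Lemma 2.3

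Let $S_0$ be a set of size $s$ containing the support of $f$. If $T\supset S_0$, the center of $I(T,z)$ is conditionally normal. Its bias is at most $s\max_{j\in T}b_j(\widehat{\mathbf w})$ and its variance is $\sigma^2\|\widehat{\mathbf w}\|_n^2/n$. Thus $I(T,z)$ misses $f(\mathbf x^*)$ with probability at most $2\{1-\Phi(z)\}$. A union bound gives the coverage.

Take two points of the union in step (iii), arising from $S$ and $S'$. Both lie in $I(T,z_1)$ for any $T\in\mathcal T$ containing $S\cup S'$. This bounds $|I_1|$. □

### A.2 Proof of Lemma 2.4

Write $\|g\|_*=\sum_{j\in T}\|g_j\|_{\mathcal H}$ and $\bar g_j=g_j-\int g_j$. Comparing $g(\mathbf x^*)$ with the sample mean of $g$ gives

$$
|g(\mathbf x^*)|\le\|g\|_n+2\sum_{j\in T}\|\bar g_j\|_\infty .\tag{A.1}
$$

Let $M=\lfloor n/\Lambda\rfloor$. If $M<4|T|$, then $|T|\Lambda/n\ge1/5$ and (A.1) suffices. Assume from now on that $M\ge4|T|$.

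*A bounded basis.* Let $\mathcal V_l$ be the piecewise polynomials of degree at most $k_0$ on $2^l$ equal intervals. Let $\chi_0,\dots,\chi_{k_0}$ be an orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$ (Alpert, 1993), extended by zero. For a Hadamard matrix $(H_{ab})$ of order $2^l$, the functions $\sum_bH_{ab}\chi_\nu(2^lx-b)$ form an orthonormal basis of $\mathcal V_{l+1}\ominus\mathcal V_l$. They are bounded uniformly in $l$.

Choose $J$ with $n\le2^J<2n$. List the nonconstant normalized Legendre polynomials in $\mathcal V_0$, followed by these bases for $l<J$, as $\xi_1,\xi_2,\dots$. The projection of $g_j$ on $\mathcal V_l$ has uniform error at most $C2^{-lk}\|g_j\|_{\mathcal H}$. The coefficients at level $l$ therefore have $\ell_1$ norm at most $C2^{l(1/2-k)}\|g_j\|_{\mathcal H}$. Hence

$$
\sum_{u>m}|\langle g_j,\xi_u\rangle|\le Cm^{1/2-k}\|g_j\|_{\mathcal H},\qquad m\ge1.\tag{A.2}
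$$

*Sparse eigenvalues.* Let $\boldsymbol Z$ have entries $1$ and $\xi_u(X_j)-\mathbb E\xi_u(X_j)$, for all $j$ and $u$. These entries are bounded, and the dimension is between $n$ and $Cnd$. The spectrum of $\boldsymbol\Sigma=\mathbb E\boldsymbol Z\boldsymbol Z^T$ lies in $[1/\kappa,\kappa]$.

Let $\widehat{\boldsymbol\Sigma}$ be the sample version and $\mathcal E=\max_{|I|\le2M}\|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)_{II}\|$. Symmetrization and Lemma C.1 give

$$
\mathbb E\mathcal E\le C(\log n)^{-1/2}(\kappa+\mathbb E\mathcal E)^{1/2}.
$$

Thus $\mathcal E\le1/(2\kappa)$ with probability tending to one. We work on this event.

Take a vector $\boldsymbol\theta$ and a set $G_0$ of at most $M$ indices. Split the other indices into blocks $G_1,G_2,\dots$ of size $M$, in decreasing order of $|\theta_u|$. Then $\sum_{l\ge2}\|\boldsymbol\theta_{G_l}\|_2\le M^{-1/2}\|\boldsymbol\theta_{G_0^c}\|_1$. Apply the lower eigenvalue bound on $G_0\cup G_1$ and the upper bound on each remaining block. This gives

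$$
\|\boldsymbol\theta\|_2\le C\|\boldsymbol\theta^T\boldsymbol Z\|_n+CM^{-1/2}\|\boldsymbol\theta_{G_0^c}\|_1 .
$$

Now let $\boldsymbol\theta^T\boldsymbol Z$ be $g$ with every component projected on $\mathcal V_J$. It is within $Cn^{-k}\|g\|_*$ of $g$ in uniform norm. Let $G_0$ contain the constant and the first $\lfloor(M-1)/|T|\rfloor\ge M/(2|T|)$ coefficients of each $j\in T$. Using (A.2) and $n^{-k}\le|T|^{k-1/2}M^{-k}$, we obtain

$$
|\mathbb E_Pg|+\Big(\sum_{j\in T}\|\bar g_j\|_2^2\Big)^{1/2}\le C\|g\|_n+C|T|^{-1/2}\Big(\frac{|T|}M\Big)^k\|g\|_* .\tag{A.3}
$$

*Point values.* For $x\in[0,1]$, choose a subinterval of length $h$ containing $x$. Let $\mathcal K_{x,h}$ be the reproducing kernel at $x$ of the polynomials of degree at most $k_0$ on that subinterval. By scaling and Taylor's formula,

$$
\int\mathcal K_{x,h}=1,\qquad\|\mathcal K_{x,h}\|_2^2\le C/h,\qquad\Big|\int\mathcal K_{x,h}\,g_j-g_j(x)\Big|\le Ch^k\|g_j\|_{\mathcal H}.\tag{A.4}
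$$

Hence $\|\bar g_j\|_\infty\le Ch^{-1/2}\|\bar g_j\|_2+Ch^k\|g_j\|_{\mathcal H}$. Insert this in (A.1), and apply the Cauchy–Schwarz inequality and (A.3). □

### A.3 Proof of Theorem 2.5

Write the bound of Lemma 2.4 as $|g(\mathbf x^*)|\le B_1\|g\|_n+B_2\|g\|_*$, on the space of tuples $(\mu,(g_j)_{j\in T})$. By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, each dominated by one of them. So there is $\mathbf w$ with $\|\mathbf w\|_n\le B_1$ and

$$
\Big|g(\mathbf x^*)-n^{-1}\sum_iw_ig(\boldsymbol X_i)\Big|\le B_2\|g\|_* .
$$

Taking $g=\mu$ shows that $\mathbf w$ is feasible in (2.1). Also $b_j(\mathbf w)\le B_2$ for $j\in T$. Therefore

$$
r(T,z)\le Cs\Big[h^k+h^{-1/2}\Big\{\frac{z\sqrt{|T|}}{s\sqrt n}+\Big(\frac{|T|\Lambda}n\Big)^k\Big\}\Big].
$$

The term in braces is at most $C\tau_0$ in step (ii). Since $z_1\le C\sqrt{s\log(ed/s)}$, it is at most $C\tau_1$ in step (iii). For $l=0,1$, take $h=\tau_l^{2/(2k+1)}$ when $\tau_l\le1$. Finally, constant weights always give $|I_0|\le Cs$. Lemma 2.3 completes the proof. □

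### A.4 Proof of Proposition 2.6

Split the sample in half. On the first half, choose $\widehat f\in\mathcal F$ whose empirical residual norm is within $\sigma$ of the infimum. Then $g=f-\widehat f$ has empirical norm at most $5\sigma$ with probability tending to one. It has at most $2s$ components, each of Hölder norm at most 2. By (A.3), with probability tending to one,

$$
\mathbb E_Pg^2\le C\{1+s(s\Lambda/n)^{2k}\}\le C.
$$

Put $w(\mathbf x)=1+\sum_{j=1}^d\{\mathcal K_{x_j^*,h}(x_j)-1\}$. Let $\widehat T$ be $\widehat f(\mathbf x^*)$ plus the average of $w(\boldsymbol X_i)\{Y_i-\widehat f(\boldsymbol X_i)\}$ over the second half.

Given the first half, the bias is $\mathbb E_P(wg)-g(\mathbf x^*)$. By independence of the coordinates and (A.4), it is at most $Csh^k$ in absolute value. We have $\mathbb E_Pw^2\le Cd/h$. Lemma C.2, applied to the centered parts of $w$ and $g$, gives $\mathbb E_P(w^2g^2)\le Cd/h$. The conditional variance is thus at most $Cd/(nh)$. Take $h=\{d/(ns^2)\}^{1/(2k+1)}$. □

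## B Proofs for the Lower Bounds and Their Consequences

We use periodic functions on $\mathbb T=\mathbb R/\mathbb Z$. Fix a smooth $\varphi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. For small $h$, let $u_j$ be the periodization of

$$
h^k\big[\varphi\{(x-x_j^*)/h\}-\varphi\{(x-x_j^*-1/2)/h\}\big].
$$

Then, for each fixed $\nu$,

$$
u_j(x+\tfrac12)=-u_j(x),\qquad\|u_j^{(\nu)}\|_\infty\le Ch^{k-\nu},\qquad\|u_j^{(\nu)}\|_2\le Ch^{k-\nu+1/2}.\tag{B.1}
$$

We also use the following elementary fact. If $\|g^{(\nu)}\|_\infty\le Hy^{k-\nu}$ for all $\nu\le\lceil k\rceil$ and some $y\in(0,1]$, then $\|g\|_{\mathcal H}\le CH$.

### B.1 Proof of Theorem 3.2

Let $v=h^{2k+1}=c_0\log(1+d/s^2)/n$, so that $sv\le c_0n^{-1/2}$. The first prior is $f=0$. The second is $f_S=c_1\sum_{j\in S}u_j$, with $S$ uniform among the sets of size $s$. The constant $c_1$ is chosen so that $\|c_1u_j\|_{\mathcal H}\le1$ and $\|c_1u_j\|_2^2\le v$. The gap at $\mathbf x^*$ is $c_1sh^k=c\psi_0$.

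By Bernstein's inequality, $P(|f_S|>\sigma)\le2\exp\{-c/(sv+h^k)\}=o(1/n)$. We may therefore replace $f_S$ by $\widetilde f_S=f_S1\{|f_S|\le\sigma\}$ at a cost of $o(1)$ in total variation.

For two sets $S,S'$, we have $\mathbb Ef_Sf_{S'}\le v|S\cap S'|$. Lemma C.2 gives $\mathbb Ef_S^2f_{S'}^2\le3s^2v^2+v|S\cap S'|$. Truncation changes $\mathbb Ef_Sf_{S'}$ by at most $\mathbb Ef_S^2f_{S'}^2+o(1/n)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
1+\chi^2=\mathbb E_{S,S'}\big\{\mathbb E_{\boldsymbol X}e^{\widetilde f_S\widetilde f_{S'}/\sigma^2}\big\}^n\le e^{Cc_0^2+o(1)}\,\mathbb Ee^{Cnv|S\cap S'|}.
$$

The hypergeometric moment generating function is bounded by the binomial one. For $Cc_0\le1$, the last expectation is thus at most

$$
\exp\Big[\frac{s^2}d\big\{(1+d/s^2)^{Cc_0}-1\big\}\Big]\le e^{Cc_0}.
$$

Taking $c_0$ small proves the claim. □

### B.2 The designs

In B.2–B.5 we assume the conditions of Theorem 3.3. Since $s\le D$, they imply $D\ge n^{(2k-1)/(2k+1)}$. Choose a prime $q\in[D/2,D]$ and set

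$$
m=\lceil e^L\max(1,n/q)\rceil,\qquad h=m^{-2k/(2k+1)},\qquad K=\lceil2L\rceil,\qquad\lambda=\frac{2n}{qm}.
$$

Because $k>3/2$,

$$
qh\ge q/m\ge n^c,\qquad mh\ge e^{L/(2k+1)},\qquad h^{k+1/2}=m^{-k},\qquad\lambda\le2e^{-L}.\tag{B.2}
$$

**The base design.** Index $q$ of the covariates by $j\in\mathbb Z_q$. The other covariates are independent and uniform. Give $\Omega=\mathbb Z_q\times\mathbb T$ the uniform probability measure. For shifts $\zeta_j\in\mathbb T$ chosen in B.3, define

$$
\gamma_j(r,t)=\zeta_j+t+rj/q,\qquad X_j=\gamma_j(\omega)+U_j\pmod 1,\qquad\omega=(r,t).\tag{B.3}
$$

Here the $U_j$ are i.i.d. uniform on $[-1/(2q),1/(2q)]$ and independent of $\omega$. Let $\mathsf A$ denote convolution in $t$ with the law of $U_j$. It annihilates every nonzero frequency in $q\mathbb Z$.

Let $\mathcal L\subset L_2(\mathbb T)$ consist of the functions with no frequency in $q\mathbb Z$. Let $\mathcal L_\Omega$ consist of the $F$ with $F(r,\cdot)\in\mathcal L$ for every $r$. Define

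$$
\Pi_jF(x)=\frac1q\sum_{r\in\mathbb Z_q}F(r,\,x-\zeta_j-rj/q).
$$

This operator commutes with $\mathsf A$ and with differentiation in $t$, which we denote by $\partial$.

**Lemma B.1.** (i) If $\omega$ is uniform, the $X_j$ are uniform and pairwise independent.

(ii) The map $(g_j)_j\mapsto\sum_jg_j\circ\gamma_j$ is an isometry from $\mathcal L^q$ onto $\mathcal L_\Omega$, with inverse $F\mapsto(\Pi_jF)_j$.

*Proof.* (i) For $j\ne j'$, consider $\mathbb Ee^{2\pi i(\ell X_j+\ell'X_{j'})}$. Averaging over $t$ gives zero unless $\ell'=-\ell$. Averaging over $r$ then gives zero unless $\ell\in q\mathbb Z$. Averaging over $U_j$ then gives zero unless $\ell=0$.

(ii) For $\ell\notin q\mathbb Z$, the maps $r\mapsto e^{2\pi i\ell rj/q}$ run through all characters of $\mathbb Z_q$ as $j$ varies. So the functions $e^{2\pi i\ell\gamma_j}$ form an orthonormal basis of the complexification of $\mathcal L_\Omega$. Direct substitution gives $\Pi_je^{2\pi i\ell\gamma_{j'}}(x)=1\{j=j'\}e^{2\pi i\ell x}$. □

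**Hidden weights.** For $b\in\mathbb Z_m$, let

$$
J_b=\{t\in\mathbb T:\ t\bmod\tfrac12\in[b/(2m),(b+1)/(2m))\}.
$$

This set consists of two arcs and has measure $1/m$. For $a=(a_{rb})\in[1,\sqrt\kappa]^{q\times m}$, put $p_a(r,t)=a_{rb}a_{r,b+1}$ when $t\in J_b$.

Let $P_a$ be the design (B.3) when $\omega$ has density $p_a/\int p_a$. This density lies in $[1/\kappa,\kappa]$. By Lemma B.1(i) and the identity $\operatorname{Var}g=\min_y\mathbb E(g-y)^2$, we have $P_a\in\mathcal P$. Its bivariate densities also lie in $[1/\kappa,\kappa]$.

Give $a$ the prior with Lebesgue density proportional to

$$
\exp\Big(\lambda\sum_{r,b}a_{rb}a_{r,b+1}\Big).\tag{B.4}
$$

Given $a$, draw a Poisson process on $\Omega$ with intensity $2np_a$. It has at least $n$ points with probability $1-o(1)$, uniformly in $a$. Select $\omega_1,\dots,\omega_n$ from these points at random and form $\boldsymbol X_1,\dots,\boldsymbol X_n$ by (B.3). Up to $o(1)$ in total variation, this is an i.i.d. sample from $P_a$.

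Let $\mathcal D$ denote the Poisson configuration together with the selected points and their covariates. It does not include $a$.

Call $\{r\}\times(J_{b-1}\cup J_b)$ the *window* $(r,b)$, and let $N_{rb}$ be its number of Poisson points. Given $a$, its mean is at most $2\kappa\lambda$. Hence

$$
\mathbb P\Big(\max_{r,b}N_{rb}>K\Big)\le qm(2\kappa\lambda)^{K+1}\le4\kappa n(4\kappa e^{-L})^K\to0.\tag{B.5}
$$

The Poisson likelihood is proportional to $\exp(-\lambda\sum a_{rb}a_{r,b+1})\prod a_{rb}^{N_{rb}}$. Its first factor cancels (B.4). Therefore

$$
\text{given }\mathcal D,\text{ the }a_{rb}\text{ are independent, with densities proportional to }a^{N_{rb}}\text{ on }[1,\sqrt\kappa].\tag{B.6}
$$

### B.3 An additive function that nearly vanishes on the sample

Several pointwise bounds below fail with probability at most $n^{-C'}$, where $C'$ can be made arbitrarily large. They extend to all points and indices by a union bound over a grid of polynomial size, because the next derivative is polynomially bounded.

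Let $k_1=\lceil k\rceil+2$ and $B=\sum_ju_j\circ\gamma_j$. We fix shifts $\zeta_j$ with the following two properties.

- **(S1)** $\|\partial^\nu B\|_\infty\le C\sqrt{q\log n}\,m^{\nu-k}$ for $\nu\le k_1$.
- **(S2)** For every $\omega$, at most $Cqh$ indices $j$ have $\gamma_j(\omega)$ within $h$ of $\{x_j^*,x_j^*+1/2\}$.

To see that such shifts exist, take them i.i.d. uniform. At a fixed $\omega$, the summands of $\partial^\nu B$ are independent and centered. They are bounded by $Ch^{k-\nu}$ and have variance at most $Cm^{-2k}h^{-2\nu}$. Bernstein's inequality and (B.2) give (S1). A binomial tail bound, applied with distance $2h$ on the grid, gives (S2).

Let $(\phi_b)_{b\in\mathbb Z_m}$ be a smooth, $\frac12$-periodic partition of unity with $\|\phi_b^{(\nu)}\|_\infty\le Cm^\nu$. Choose $\phi_b$ to be supported within $3/(8m)$ of $b/(2m)+\frac12\mathbb Z$. For $y\in\mathbb R^{q\times m}$, define

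$$
F_y(r,\cdot)=\mathsf A\Big\{B(r,\cdot)\sum_by_{rb}\phi_b\Big\}.
$$

The function in braces changes sign under $t\mapsto t+1/2$, so it has mean zero. Hence $F_y\in\mathcal L_\Omega$. Every point lies in two windows, each of measure $2/(qm)$. By (S1), for $\nu\le k_1$,

$$
\|\partial^\nu F_y\|_\infty\le C\sqrt{q\log n}\,m^{\nu-k}\|y\|_\infty,\qquad\|\partial^\nu F_y\|_2^2\le C(\log n)\,m^{2\nu-2k-1}\|y\|_2^2 .\tag{B.7}
$$

When all $y_{rb}=1$, we have $F_y=\mathsf AB$, and Lemma B.1(ii) gives $\Pi_jF_y=\mathsf Au_j$. We now erase the occupied windows by setting

$$
\iota_{rb}=1\{N_{rb}=0\},\qquad g_j^\circ=\Pi_jF_\iota .
$$

By the symmetry of (B.4), $\bar\iota=\mathbb E\iota_{rb}$ does not depend on $(r,b)$. Also $\bar\iota\ge1-2\kappa\lambda\to1$.

**Lemma B.2.** With probability tending to one,

$$
\max_j\|(g_j^\circ-\bar\iota\,\mathsf Au_j)^{(\nu)}\|_\infty\le C(\log n)\,m^{\nu-k},\qquad\nu\le\lceil k\rceil.\tag{B.8}
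$$

On this event, $\|g_j^\circ\|_{\mathcal H}\le C\log n$ and $g_j^\circ(x_j^*)=\{1+o(1)\}h^k$, uniformly in $j$. Moreover,

$$
\sum_{i=1}^n\Big\{\sum_jg_j^\circ(X_{ij})\Big\}^2=o_{\mathbb P}(1).\tag{B.9}
$$

*Proof.* The prior (B.4) factorizes over $r$, so the rows of $\iota$ are independent. We have $g_j^\circ-\bar\iota\,\mathsf Au_j=\Pi_jF_{\iota-\bar\iota}$. At each point, its $\nu$th derivative is a sum of $q$ independent centered terms. By (B.7), each term is bounded by $C\sqrt{(\log n)/q}\,m^{\nu-k}$. Hoeffding's inequality gives (B.8). The next two claims follow from (B.1), from $\mathsf Au_j(x_j^*)=h^k$, and from $(\log n)(mh)^{-k}\to0$.

For (B.9), condition on the Poisson configuration and the selected points. By Lemma B.1(ii), the conditional mean of $\sum_jg_j^\circ(X_{ij})$ is $\mathsf AF_\iota(\omega_i)$. Since $1/q<1/(8m)$, the function $\mathsf A^2\{B(r,\cdot)\phi_b\}$ is supported in window $(r,b)$. Its coefficient $\iota_{rb}$ is zero whenever that window contains $\omega_i$. The conditional mean is therefore exactly zero.

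Write $o_{ij}(g)$ for the oscillation of $g$ on the arc of length $1/q$ centered at $\gamma_j(\omega_i)$. By (B.1), (B.8) and (S2),

$$
\sum_jo_{ij}(g_j^\circ)^2\le\frac C{q^2}\big\{qh\cdot h^{2k-2}+q(\log n)^2m^{2-2k}\big\}\le\frac{C(\log n)^2m^{2-2k}}q.\tag{B.10}
$$

The $U_{ij}$ are independent, so (B.10) bounds the conditional variance. Summing over $n\le qm$ observations gives $C(\log n)^2m^{3-2k}$. This tends to zero, because $k>3/2$ and $m\ge e^L$. □

### B.4 Removing the dependence on the sample

The functions $g_j^\circ$ depend on $\mathcal D$, so they cannot be used in a prior. The next lemma replaces them by functions that can be drawn before the sample.

**Lemma B.3.** There are random functions $g=(g_j)$ that are conditionally independent of $\mathcal D$ given $a$, and i.i.d. centered Gaussian processes $W_j\in\mathcal L$ that are independent of $\mathcal D$, with the following properties.

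(i) The laws of $(\mathcal D,g)$ and $(\mathcal D,g^\circ+W)$ are within $o(1)$ in total variation.

(ii) For a number $H$ with $\log n\le H\le e^{CL}$, we have $\operatorname{Var}W_j(x)\le H^2m^{-2k}$. With probability tending to one, $\max_j\|W_j^{(\nu)}\|_\infty\le Hm^{\nu-k}$ for all $\nu\le\lceil k\rceil$.

*Proof.* Apply Lemma C.3 to evaluation at zero. It gives a polynomial $\chi$, bounded on $[1,\sqrt\kappa]$ by $Q=C^K\ge1$, such that

$$
\frac1{\sqrt\kappa-1}\int_1^{\sqrt\kappa}\chi(a)a^N\,da=1\{N=0\},\qquad0\le N\le K.\tag{B.11}
$$

Let $V=Q\log n$, and let $\mathfrak n_0,\mathfrak n_1$ be the densities of $N(0,V^2)$ and $N(1,V^2)$. Put

$$
\Gamma(y)=\{\mathfrak n_1(y)-\mathfrak n_0(y)\}\,1\{|y-\tfrac12|\le V^2/(2Q)\}.
$$

By antisymmetry about $1/2$, $\int\Gamma=0$. Since $\mathfrak n_1/\mathfrak n_0=\exp\{(y-1/2)/V^2\}$, we also have $|\Gamma|\le\mathfrak n_0/Q$. Thus $\mathfrak n_0+\chi(a_{rb})\Gamma$ is a probability density. Given $a$, draw the variables $\eta_{rb}$ from these densities, independently of each other and of $\mathcal D$.

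Suppose that all $N_{rb}\le K$. By (B.6) and (B.11), given $\mathcal D$ the $\eta_{rb}$ are independent with densities $\mathfrak n_0+\iota_{rb}\Gamma$. Gaussian tail bounds give $\|\mathfrak n_0+\Gamma-\mathfrak n_1\|_1\le Ce^{-c(\log n)^2}$. There are only polynomially many windows. Together with (B.5), this shows that $(\mathcal D,\eta)$ is within $o(1)$ in total variation of $(\mathcal D,\iota+VZ)$, where $Z$ is standard normal and independent of $\mathcal D$.

It remains to make the Gaussian part independent across $j$. Let $\mathcal C$ act on each coordinate of $\mathcal L^q$ as the Fourier multiplier

$$
\frac{v_0^2}{1+(2\pi\ell/m)^{2k_1}},\qquad v_0^2=C_0V^2(\log n)\,m^{-2k-1}.
$$

Let $\mathcal My=(\Pi_jF_{Vy})_j$. By Lemma B.1(ii) and (B.7), for $C_0$ large enough,

$$
\|\mathcal C^{-1/2}\mathcal My\|^2=v_0^{-2}\big(\|F_{Vy}\|_2^2+m^{-2k_1}\|\partial^{k_1}F_{Vy}\|_2^2\big)\le\|y\|_2^2 .
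$$

Hence $\mathcal C-\mathcal M\mathcal M^*$ is a positive semidefinite trace class operator. Let $G$ be an independent centered Gaussian element with this covariance, and set $g_j=\Pi_jF_\eta+G_j$. Then (i) holds with $W=\mathcal MZ+G$. This has covariance $\mathcal C$, so its coordinates are i.i.d. stationary processes.

Summing the spectrum gives $\operatorname{Var}W_j^{(\nu)}(x)\le Cv_0^2m^{2\nu+1}$ for $\nu\le k_1-1$. In particular, these derivatives have polynomially bounded $L_2$ norms with probability tending to one, which suffices for the grid argument. Gaussian tail bounds now give (ii) with $H=CV\log n$. □

### B.5 Proof of Theorem 3.3

Both priors use the design $P_a$, with $a$ drawn from (B.4). Let $W'$ be an independent copy of $W$. Let $\rho=e^{-C_1L}$, where $C_1$ is sufficiently large. It is enough to verify membership in $\mathcal F$ and the separation with probability $1-o(1)$. Conditioning the priors on these events then changes the data laws by $o(1)$.

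**Case 1: $s=D$.** Take $f=\rho\sum_jW_j'$ under the first prior and $f=\rho\sum_jg_j$ under the second. There are $q\le s$ components.

By Lemma B.3, we may replace $g$ by $g^\circ+W$. Lemmas B.2 and B.3 bound all Hölder norms by $C\rho H\le1$. Couple $W'=W$. The two vectors of regression means then differ by $o_{\mathbb P}(1)$ in Euclidean norm, by (B.9). So the data laws are within $o(1)$.

Finally, $\sum_jW_j(x_j^*)=\mathcal O_{\mathbb P}(\sqrt qHm^{-k})=o_{\mathbb P}(qh^k)$, while $\sum_jg_j^\circ(x_j^*)=\{1+o_{\mathbb P}(1)\}qh^k$. The gap is at least $\rho qh^k/2\ge e^{-CL}\psi_1$.

**Case 2: $s<D$.** Now $D\le n_0$. It follows that

$$
q\le n,\qquad n\le m^{2k},\qquad qm\le2ne^L,\qquad s\ge n^{1/3}.
$$

*The priors.* Let $p=s/(2D)$ and $\mathcal Q=[-1,1]\times[1,2]$. Define

$$
\mu_0=(1-p)\delta_{(0,0)}+p\operatorname{Unif}(\mathcal Q).
$$

Let $\mu_0'$ be its translate by $(t_0,0)$, where $t_0=pC_2^{-K}$. Apply Lemma C.3 to integration against $(\mu_0'-\mu_0)/t_0$. For $C_2$ large, it yields a function $\chi_1$ with $|\chi_1|\le1$ on $\mathcal Q$ such that

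$$
\mu_1=(1-p)\delta_{(0,0)}+p(1+\chi_1)\operatorname{Unif}(\mathcal Q)
$$

has the same moments as $\mu_0'$ up to degree $K$. In particular, $\mu_1$ is a probability measure.

Under prior $l\in\{0,1\}$, draw $(\theta_j,\vartheta_j)$ i.i.d. from $\mu_l$, independently of everything else, and set

$$
f_j=\rho\big\{\theta_jg_j+(\vartheta_j^2-\theta_j^2)^{1/2}W_j'\big\}.
$$

Since $s/4\le qp\le s/2$, at most $s$ components are nonzero with probability tending to one.

By Lemma B.3 and the independence of the Gaussian processes across $j$, we may replace these components, jointly with $\mathcal D$, by

$$
f_j=\rho(\theta_jg_j^\circ+\vartheta_jW_j).\tag{B.12}
$$

Here $\mathcal D$, $W$ and $(\theta,\vartheta)$ are independent. The Hölder norms are at most $C\rho H\le1$ with probability tending to one.

*An operator bound.* Let $\mathbf V$ be the $n\times2q$ matrix with columns $(g_j^\circ(X_{ij}))_i$ and $(W_j(X_{ij}))_i$. We claim that $\|\mathbf V\|\le e^{CL}$ with probability tending to one.

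Take a unit vector $(y_j,y_j')_j$ and put $F=\sum_j(y_jg_j^\circ+y_j'W_j)\circ\gamma_j$. By Lemma B.1(ii), (B.1), (B.8) and Lemma B.3(ii),

$$
\|F\|_2^2+m^{-2}\|\partial F\|_2^2\le CH^2m^{-2k}.
$$

On an arc $I$ of length $1/(2m)$, we have $\sup_IF^2\le Cm\int_I\{F^2+m^{-2}(\partial F)^2\}\,dt$. By (B.5), each arc of each $\{r\}\times J_b$ contains at most $K$ points. Hence

$$
\sum_iF(\omega_i)^2\le CKqm\,H^2m^{-2k}\le CKe^LH^2 .
$$

Replacing $\gamma_j(\omega_i)$ by $X_{ij}$ changes the vector $(F(\omega_i))_i$. By the Cauchy–Schwarz inequality and (B.10), the squared norm of the change is at most

$$
\sum_{i,j}\{o_{ij}(g_j^\circ)^2+o_{ij}(W_j)^2\}\le CH^2m^{3-2k}.
$$

This proves the claim.

*Indistinguishability.* Choose $C_1$ so that $\|\rho\mathbf V/\sigma\|\le e^{-L}$, and condition on $(\mathcal D,W)$. By Lemma C.4, replacing $\mu_1$ by $\mu_0'$ in (B.12) changes the law of the responses by at most $2q(3e^{-L})^{K+1}\to0$. Replacing $\mu_0'$ by $\mu_0$ shifts the response vector by $\rho t_0(\sum_jg_j^\circ(X_{ij}))_i$. Its norm is $o_{\mathbb P}(1)$ by (B.9). So the two data laws are within $o(1)$.

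*Separation.* Condition on $\mathcal D$ in the event (B.8). In (B.12), the mean of $f(\mathbf x^*)/\rho$ is zero under $\mu_0$ and $\{1+o(1)\}qt_0h^k$ under $\mu_1$. Under either law, its variance is at most $CsH^2h^{2k}$. Since $qt_0\ge sC_2^{-K}/4$ and $s\ge n^{1/3}$, the standard deviation is $o(qt_0h^k)$. The gap is therefore at least $\rho qt_0h^k/2\ge e^{-CL}\psi_1$. □

### B.6 Proofs of Theorem 3.4 and Corollary 3.5

*Upper bound.* Use the midpoint of $\widehat I_{\alpha/2}$, or zero if this interval is empty, and apply Theorem 2.5. Note that $(n_0/n)^k=n^{-1/2}$.

- If $d\ge n_0$, then $\tau_1\le(\log n)^C(D/n)^k$.
- If $d<n_0$, then $D=d$. Use $\tau_0$ when $d\le s^2$ and $\tau_1$ when $d>s^2$.

In each case the length is at most $(\log n)^C(\psi_0+\psi_1)$.

*Lower bound.* Suppose the condition of Theorem 3.2 fails. Since $\log(1+x)\le\sqrt x$, we have $d>n$, so $D\ge n_0$ and $\psi_0\le C(\log n)\psi_1$. Also $s\ge c\sqrt n/\log n\ge(n/D)^{k-1/2}$, so Theorem 3.3 applies.

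Suppose instead that $s<(n/D)^{k-1/2}$. Then $D\le n_0$, because otherwise $D=s>n_0$, which contradicts this inequality. Hence

$$
(D/n)^k\le\min\{n^{-1/2},\ \sqrt{d/(ns^2)}\},
$$

so $\psi_1\le C\psi_0$. By the previous paragraph, Theorem 3.2 applies.

In the remaining case both theorems apply. So for every fixed $\epsilon>0$ there is an $(e^{-CL}(\psi_0+\psi_1),\epsilon)$-pair. Now use (3.1).

*The corollary.* In (i), $\tau_1\le C\sqrt{\log d/n}$ and $\log(1+d/s^2)\asymp\log d$. In (ii), $\tau_0\le2\sqrt{d/(ns^2)}$, $d\le n$ and $\log(1+d/s^2)\asymp d/s^2$. Theorems 2.5 and 3.2 then match. □

### B.7 Proof of Theorem 4.1

(i) If $\delta\ge1-1/(2k)$, then $D=n_0$ for large $n$. Both $\psi_0$ and $\psi_1$ are then at most $n^{\beta-\beta^*+o(1)}$.

Otherwise $D=d$ and $\psi_1\asymp n^{\beta-\beta^*}$. Moreover, $\psi_0\le\{s(d/n)^k\}^{1/(2k+1)}$ and $\beta<k(1-\delta)$.

In both cases $\psi_0+\psi_1\le n^{-c}$. Replacing $\alpha$ by $1/n$ multiplies the radii in (2.1) by at most $C\sqrt{\log n}$. Hence $|\widehat I_{1/n}|=o_{\mathbb P}(1)$.

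(ii) Enlarging a valid prediction interval by $\sigma\log n$ on each side gives a confidence interval for $f(\mathbf x^*)$ with coverage $1-\alpha-o(1)$. Apply Theorem 3.4 at a fixed level in $(\alpha,1/2)$, and use $\psi_1\ge cn^{\beta-\beta^*}$.

(iii) If $\beta<k/(2k+1)$, part (i) applies. If $k/(2k+1)\le\beta<k(1-\delta)$, then $\delta<2\beta$ and $\beta<k/(k+1)<1-1/(2k)$. Proposition 2.6 then gives a uniformly consistent $\widehat T$, and $\widehat T\pm\sigma\Phi^{-1}(1-\alpha/2)$ is valid.

If $\beta>\beta_0$, restrict to a sparsity exponent $\beta'\in(\beta_0,\beta]$, with $\beta'<1/2$ when $\delta>1$. Theorem 3.2 applies and gives a gap of at least $n^c$. Conclude as in (ii), using (3.1). □

## C Supplementary Lemmas

**Lemma C.1** (Rudelson and Vershynin, 2006, Lemma 3.5). Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^p$, with $2\le n\le p$ and $\|\mathbf z_i\|_\infty\le C_0$. Let $\epsilon_i$ be independent random signs and let $M\ge2$. With $C$ depending only on $C_0$,

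$$
\mathbb E\max_{|I|\le M}\Big\|\sum_i\epsilon_i\mathbf z_{i,I}\mathbf z_{i,I}^T\Big\|\le C\sqrt{M\log p\log n}\,(\log M)\max_{|I|\le M}\Big\|\sum_i\mathbf z_{i,I}\mathbf z_{i,I}^T\Big\|^{1/2}.
$$

**Lemma C.2.** Let the $X_j$ be independent, and let $F=\sum_jF_j(X_j)$ and $G=\sum_jG_j(X_j)$ have bounded centered summands. Then

$$
\mathbb EF^2G^2\le3\,\mathbb EF^2\,\mathbb EG^2+\sum_j\mathbb EF_j^2G_j^2 .
$$

*Proof.* The left side equals $\sum_j\mathbb EF_j^2G_j^2+\sum_{j\ne l}(\mathbb EF_j^2\,\mathbb EG_l^2+2\,\mathbb EF_jG_j\,\mathbb EF_lG_l)$. The second sum is at most $\mathbb EF^2\,\mathbb EG^2+2(\mathbb EFG)^2$. Apply the Cauchy–Schwarz inequality. □

**Lemma C.3.** Let $\mathcal Q$ be a nondegenerate box in $\mathbb R$ or $\mathbb R^2$, let $E\supset\mathcal Q$ be bounded, and let $K\ge1$. Let $\mathcal J$ be a linear functional on polynomials of degree at most $K$, with $|\mathcal Jg|\le\sup_E(|g|+|\nabla g|)$. Then $\mathcal Jg=\int g\chi\,d\operatorname{Unif}(\mathcal Q)$ for a polynomial $\chi$ with $\sup_{\mathcal Q}|\chi|\le C^K$, where $C$ depends only on $\mathcal Q$ and $E$.

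*Proof.* Let $g_u$ be the orthonormal product Legendre polynomials on $\mathcal Q$ of total degree at most $K$. Take $\chi=\sum_u(\mathcal Jg_u)g_u$. There are at most $(K+1)^2$ terms. The three-term recurrence bounds each $g_u$ and its gradient by $C^K$ on $E$. □

**Lemma C.4.** Let $\mu,\mu'$ be probability measures on the centered ball of radius 3 in $\mathbb R^2$, with equal moments up to degree $K$. Let $\mathbf V\in\mathbb R^{n\times2q}$ satisfy $\|\mathbf V\|\le\varrho\le1/3$, and let $\boldsymbol\varepsilon$ be standard normal and independent of $\boldsymbol\xi$. The laws of $\mathbf V\boldsymbol\xi+\boldsymbol\varepsilon$ under $\boldsymbol\xi\sim\mu^{\otimes q}$ and $\boldsymbol\xi\sim\mu'^{\otimes q}$ are within $2q(3\varrho)^{K+1}$ in total variation.

*Proof.* With independent standard normal vectors $\boldsymbol\varepsilon'$ and $\boldsymbol\varepsilon''$, the observation has the law of

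$$
\varrho^{-1}\mathbf V(\varrho\boldsymbol\xi+\boldsymbol\varepsilon')+(\mathbf I-\varrho^{-2}\mathbf V\mathbf V^T)^{1/2}\boldsymbol\varepsilon''.
$$

It therefore suffices to compare the $q$ independent bivariate blocks of $\varrho\boldsymbol\xi+\boldsymbol\varepsilon'$. For one block, take the two densities relative to $N(0,\mathbf I_2)$. Their squared $L_2$ distance under that measure is

$$
\iint e^{\varrho^2\langle x,y\rangle}\,d(\mu-\mu')(x)\,d(\mu-\mu')(y)\le4\sum_{u>K}\frac{(3\varrho)^{2u}}{u!}\le4e(3\varrho)^{2K+2}.
$$

The total variation distance is at most half the $L_2$ distance. Summing over the blocks gives the result. □

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* **24** 246–262.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. *arXiv:2607.13170*.

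Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. *arXiv:2004.01623*.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *Journal of the Royal Statistical Society, Series B* **83** 669–719.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics* **45** 615–646.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics* **32** 552–576.

Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59** 1207–1223.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics* **49** 272–294.

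Chao, S.-K., Ning, Y. and Liu, H. On high dimensional post-regularization prediction intervals. Manuscript.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics* **45** 923–958.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* **22** 238–270.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. *arXiv:2609.39212*.

Gao, Q., Lai, R. C. S., Lee, T. C. M. and Li, Y. (2017). Uncertainty quantification for high dimensional sparse nonparametric additive models. *arXiv:1709.08089*.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *The Annals of Statistics* **49** 1514–1536.

Guo, Z., Yuan, W. and Zhang, C.-H. (2019). Decorrelated local linear estimator: inference for non-linear effects in high-dimensional additive models. *arXiv:1907.12732*.

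Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* **150** 1037–1058.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory* **71**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

Lu, J., Kolar, M. and Liu, H. (2015). Kernel meets sieve: post-regularization confidence bands for sparse additive model. *arXiv:1503.02978*.

Matúš, F. and Flusser, J. (1993). Image representations via a finite Radon transform. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **15** 996–1006.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *The Annals of Statistics* **37** 3779–3821.

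Owen, A. B. (1992). Orthogonal arrays for computer experiments, integration and visualization. *Statistica Sinica* **2** 439–452.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13** 389–427.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *Journal of the Royal Statistical Society, Series B* **71** 1009–1030.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

Rudelson, M. and Vershynin, R. (2006). Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. *arXiv:math/0602559*.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13** 689–705.

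Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. *arXiv:2605.21360*.
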